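# Oracle Inference for Generalized Geoadditive Models With a Rough Gaussian Spatial Effect

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Spatial effects on count or binary responses are often described by Gaussian fields with nondifferentiable paths. The oracle theory of Yu et al. (2019) for generalized geoadditive models requires a fixed surface with three bounded derivatives. We allow a trend plus a Gaussian field that is independent of the design and whose unknown covariance is dominated by a Matérn covariance of smoothness $\nu$. We assume a smooth concave quasi-likelihood, covariate effects with Lipschitz derivatives, a design density bounded above and below, a trend of Hölder smoothness above $4/5$, and sufficiently many moments. For bandwidths of order $n^{-1/5}$ and any $\nu>2/5$, we construct an estimator of each covariate effect that is uniformly equivalent to the local linear oracle that observes the field. This covers the exponential covariance. The threshold is sharp over this class, which includes nonstationary fields: for exponential family responses with a nonlinear link, no estimator is oracle equivalent throughout the class when $\nu\le 2/5$. In contrast, every $\nu>0$ suffices for the identity link, and for the log link if the field has constant variance. With undersmoothing, a correct variance function and a density that is Lipschitz in the covariate of interest, we obtain simultaneous confidence bands of oracle width.

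**KEYWORDS:** Bias correction; Count data; Local polynomial; Matérn covariance; Oracle efficiency; Triangulation.

## 1. Introduction

A generalized geoadditive model (GGAM) relates a response to univariate functions of the covariates and a function of location. Yu et al. (2019) estimate each covariate effect by a spline fit followed by local linear smoothing. Their main result, Theorem 3, places this estimator within $O_{a.s.}(n^{-1/2}\log n)$ of an oracle that knows all other components. A simultaneous confidence band (SCB) follows. The observations are assumed independent, and the spatial surface must have at least three bounded derivatives.

Consider, however, crash counts or disease indicators recorded over a city. Unmeasured local conditions vary at every scale, and are commonly modeled by a latent Gaussian field (Diggle, Tawn, and Moyeed 1998; Kammann and Wand 2003). Under the exponential covariance, its paths are Hölder continuous only of orders below $1/2$. Three difficulties arise. First, the responses are dependent, and the dependence does not weaken as a fixed region is sampled more densely. Second, the spline approximation error exceeds the width of the band, even with as many triangles as observations. Third, fitting so many parameters through a nonlinear link creates a bias of its own.

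Two lines of earlier work are relevant. The first concerns oracle efficiency with deterministic nuisance functions. Horowitz and Mammen (2004), Liu, Yang, and Härdle (2013), and Zheng et al. (2016) treat smooth components with a link. For the identity link, Gregory, Mammen, and Wahl (2021) bound the uniform distance to the oracle, and Wahl (2014) obtains oracle $L_2$ rates with rough nuisance functions. Without design smoothness, Wahl's condition for a bivariate nuisance and a twice differentiable target is smoothness above $4/5$, which the exponential covariance violates. The second line concerns consistency, identification and rates for spatial regression on a fixed domain; see Gilbert, Ogburn, and Datta (2025) and, for covariates that are themselves random fields, Datta and Stein (2025) and Huang (2026). We know of no oracle theorem or oracle SCB in either line for a GGAM with such a rough latent field.

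We provide both, for Gaussian fields that are independent of the design and dominated by a Matérn field of smoothness $\nu$. Under the assumptions of Appendix A, with a bandwidth of order $n^{-1/5}$, the results are as follows.

1. Oracle efficiency is attainable whenever $\nu>2/5$. If $\nu>5/8$ and the trend has smoothness above $5/4$, the distance to the oracle is $O_{a.s.}\{(\log n/n)^{1/2}\}$.
2. Every $\nu>0$ suffices for the identity link, and for the log link when the field has constant variance. This includes Poisson counts, and negative binomial counts with known dispersion, under any Matérn field.
3. For exponential families with any nonlinear link, $2/5$ cannot be lowered over the full class of fields.

Our estimator differs from that of Yu et al. (2019). It replaces powers in a Taylor expansion by products of independent estimates, as Koltchinskii and Li (2023) do for smooth functionals, and it uses cross-fitting (Chernozhukov et al. 2018). The central step shows that the approximation error of the field largely cancels in the score, although the score's weights depend on the same field. For this we use Gaussian integration by parts, as in the study of weighted variations (Nourdin, Nualart, and Tudor 2010). The special role of the identity and log links under omitted variables goes back to Gail, Wieand, and Piantadosi (1984). The lower bound adapts the correlated perturbations of Robins et al. (2009).

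Section 2 gives the model and the first stage. Section 3 presents the two-stage estimator and the SCB, Section 4 the lower bound, and Section 5 some remarks. Assumptions are collected in Appendix A and proofs in Appendix B.

## 2. Methodology

### 2.1. Model Setup

Let $\mathbf W_i=(\mathbf X_i,\mathbf S_i)\in[0,1]^p\times\Omega$, where $\Omega\subset\mathbb R^2$ is a polygonal domain of unit area, possibly with holes. Let $Z$ be an unobserved centered Gaussian field on $\Omega$, independent of the $\mathbf W_i$. Given $Z$, the pairs $(\mathbf W_i,Y_i)$ are iid and

$$
\mathrm E(Y\mid \mathbf W,Z)=m\{\eta(\mathbf W)\},\qquad 
\eta(\mathbf x,\mathbf s)=\sum_{k=1}^p\beta_k(x_k)+\alpha(\mathbf s),\qquad \alpha=\alpha_0+Z. \tag{1}
$$

Here $m$ is the inverse link, $\mathrm E\beta_k(X_k)=0$, and $\alpha_0$ is a deterministic trend of Hölder smoothness $\gamma$. For some $\nu\in(0,1)$, all finite linear combinations satisfy

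$$
\operatorname{var}\Big\{\sum_jc_jZ(\mathbf s_j)\Big\}\le L\int_{\mathbb R^2}\Big|\sum_jc_je^{\mathrm i\lambda^\top\mathbf s_j}\Big|^2(1+|\lambda|^2)^{-1-\nu}\,d\lambda. \tag{2}
$$

Every Matérn field of smoothness at least $\nu$ satisfies (2) for some $L$, but stationarity is not required. The choice $Z=0$ gives the model of Yu et al. (2019).

For a working variance $\sigma^2V(\cdot)$, put $\rho_j=(m')^j/\{\sigma^2V(m)\}$, $j=1,2$. The quasi-score is $\psi(u,y)=\{y-m(u)\}\rho_1(u)$. We estimate $\beta_1$ and call $\theta=\eta-\beta_1$ the offset. The other components are treated by relabeling.

### 2.2. Spline Approximation

Take $h\asymp n^{-b}(\log n)^{-\upsilon}$, with $b\in[1/5,2/5]$ and $\upsilon\ge0$, and let $1-b<\gamma<2$. Define

$$
r_n=\Big(\frac{\log n}{n}\Big)^{1/2}+\Big(\frac{\log n}{n^2h}\Big)^{\gamma/(2\gamma+2)}. \tag{3}
$$

Refine a fixed triangulation $\triangle_0$ of $\Omega$ by repeatedly joining edge midpoints, until the mesh size is $\delta\asymp r_n^{1/\gamma}$. The number of triangles is $N\asymp\delta^{-2}=n^{b'+o(1)}$, where $b'=\min\{1/\gamma,(2-b)/(\gamma+1)\}\in(1/2,1)$. Considering in turn which term of (3) dominates gives

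$$
r_n^2\asymp\frac{\log n}{n}\Big(1+\frac N{nh}\Big),\qquad (nh)^{1/2}r_n=n^{-\min(b,1-b')/2+o(1)}. \tag{4}
$$

Split $[0,1]$ into $J\asymp n^{1/4}$ equal dyadic intervals, and let $\mathbb V_k$, $k\ge1$, consist of the piecewise linear functions of $x_k$. Our estimator has two versions. In the *general version*, $\mathbb V_0$ consists of the functions of $\mathbf s$ that are affine on each triangle. In the *fixed-weight version*, they are constant on each triangle. No continuity is imposed. Put $\mathbb V=\mathbb V_0+\dots+\mathbb V_p$.

Let $c_0=\min(b,1-b')/(4p+4)$. The pilot space $\mathbb V^\circ\subset\mathbb V$ consists of the additive piecewise constant functions on coarser partitions from the same refinement sequences, each with $\asymp n^{c_0}$ cells. Any additive function is written $v=v_0(\mathbf s)+\sum_{k\ge1}v_k(x_k)$, with $\int_0^1v_k=0$ for $k\ge1$.

### 2.3. Bias-Corrected Spline Estimators

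Fix $R=\lceil 2/\{c_0\min(\gamma,\nu)\}\rceil$. For a smooth function $F$, define

$$
\mathcal T(F;u_0,\dots,u_R)=\sum_{r=0}^R\frac{F^{(r)}(u_0)}{r!}\prod_{j=1}^r(u_j-u_0). \tag{5}
$$

The following steps use a fixed number of disjoint folds, each of size $\asymp n$. The letter $Q$ denotes the empirical measure of a fold, and $Y^*=Y1\{|Y|\le n^{1/(2q-2)}\}$, with $q$ as in (A4).

1. On one fold, compute the minimizer $\tilde\eta$ of $Q\{\int_0^{v(\mathbf W)}m(u)du-Y^*v(\mathbf W)\}$ over $\mathbb V^\circ$. Reserve a second fold $Q_0$. These are the two *base folds*.

2. A level-0 estimator is $\tilde\eta$. To build one of level $\ell+1$, take $R$ level-$\ell$ estimators $\hat\eta^1,\dots,\hat\eta^R$ that share only the base folds, and put $\hat m=\mathcal T(m;\tilde\eta,\hat\eta^1,\dots,\hat\eta^R)$. With a fresh fold $Q$, return $\hat\eta^1+w$, where $w\in\mathbb V$ solves
$$
Q_0\{m'(\tilde\eta)wv\}=Q\{(Y^*-\hat m)v\}\quad\text{for all }v\in\mathbb V. \tag{6}
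$$

3. Take $\tilde\eta$ and $R$ level-$R$ estimators that share only the base folds. Transform each by $v\mapsto v-v_1+Qv_1$, using a fresh fold each time. Call the results $\hat\theta^0,\dots,\hat\theta^R$.

A step without a unique solution returns zero.

## 3. Two-Stage Estimator and Simultaneous Confidence Band

Write $K_h=K(\cdot/h)/h$ and $\mathbf d_i=(1,(X_{i1}-x)/h)^\top$. The oracle $\hat{\mathbf a}^o(x)=(\hat\beta^o_1(x),h\hat\beta_1^{o\prime}(x))^\top$ of Yu et al. (2019) maximizes the local quasi-likelihood whose gradient is

$$
U^o(x,\mathbf a)=\frac1n\sum_{i=1}^nK_h(X_{i1}-x)\,\mathbf d_i\,\psi\{\mathbf a^\top\mathbf d_i+\theta(\mathbf W_i),Y_i\}.
$$

In model (1), this oracle knows the realization of $Z$.

Split the sample in half and apply Section 2.3 to each half. For observation $i$, always use the estimates from the other half. Set $\psi_i(u)=\psi(u,Y_i)$ in the general version, and $\psi_i(u)=\{Y_i-m(u)\}\rho_1\{\tilde\eta(\mathbf W_i)\}$ in the fixed-weight version. Define

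$$
\hat U(x,\mathbf a)=\frac1n\sum_{i=1}^nK_h(X_{i1}-x)\,\mathbf d_i\,
\mathcal T\big\{\psi_i(\mathbf a^\top\mathbf d_i+\cdot\,);\hat\theta^0(\mathbf W_i),\dots,\hat\theta^R(\mathbf W_i)\big\}.
$$

Let $\tilde\beta_1=\tilde\eta-\hat\theta^0$, computed from the first half. Let $\hat{\mathbf a}(x)$ minimize $|\hat U(x,\cdot)|$ over the closed unit ball centered at $(\tilde\beta_1(x),0)^\top$. Its first coordinate is our estimator $\hat\beta_1(x)$.

Let $\mathcal P$ be the class of models satisfying (A1)–(A6) with fixed constants.

**Theorem 1.** *Under (A1)–(A6), if $\gamma<2\nu$, the general version satisfies*

$$
\sup_{x\in[0,1]}|\hat{\mathbf a}(x)-\hat{\mathbf a}^o(x)|=O_{a.s.}(r_n).
$$

*The bound also holds in probability, uniformly over $\mathcal P$.*

By (4), $r_n$ is smaller than the oracle standard error by a power of $n$. A field of smoothness $\nu$ therefore costs no more in this bound than a deterministic surface of any smoothness below $2\nu$. An admissible $\gamma$ exists when $\nu>(1-b)/2$, which is $\nu>2/5$ for $b=1/5$. For example, $b=1/5$, an exponential covariance, a Lipschitz trend and binary responses give the distance $O_{a.s.}(n^{-9/20+\epsilon})$ for any prescribed $\epsilon>0$.

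If $\gamma>1/(1-b)$, then $r_n\asymp(\log n/n)^{1/2}$. The surface smoothness and the moments assumed by Yu et al. (2019) permit $Z=0$, $\gamma=7/4$ and $q=5$. For links, kernels and bandwidths as in (A3) and (A6), and covariate effects as in (A1), Theorem 1 thus also improves their rate.

For two important links, the lower limit on $\nu$ disappears.

**Theorem 2.** *Assume (A1)–(A6), with $1-b<\gamma<1$ and any $\nu\in(0,1)$. Suppose that either*

*(i) $m(u)=u$; or*

*(ii) $m(u)=e^u$, and $\sigma_Z^2(\mathbf s)=\operatorname{var}Z(\mathbf s)$ satisfies the condition imposed on $\alpha_0$ in (A1).*

*Then, for some $c>0$, the fixed-weight version satisfies*

$$
\sup_{x\in[0,1]}|\hat{\mathbf a}(x)-\hat{\mathbf a}^o(x)|=O_{a.s.}\{n^{-c}(nh)^{-1/2}\}.
$$

*The bound also holds in probability, uniformly over these models.*

To state the band, let $f_1$ be the density of $X_1$, and put

$$
I(x)=f_1(x)\,\mathrm E\{\rho_2(\eta)\mid X_1=x,Z\},\qquad \sigma_n^2(x)=\frac{\int K^2}{nhI(x)}.
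$$

With $a_h=(-2\log h)^{1/2}$ and $C(K)=\int K'^2/\int K^2$, the critical value at level $1-\varpi$ is

$$
z_h(\varpi)=a_h+a_h^{-1}\Big[\log\frac{C(K)^{1/2}}{2\pi}-\log\{-\tfrac12\log(1-\varpi)\}\Big].
$$

**Corollary 1.** *Assume the conditions of Theorem 1 or 2, with $b=1/5$ and $\upsilon>1/5$. Suppose that $\operatorname{var}(Y\mid\mathbf W,Z)=\sigma^2V\{m(\eta)\}$, and that the design density is Lipschitz in $x_1$, uniformly in its other arguments. Then, almost surely,*

$$
\Pr\Big\{|\hat\beta_1(x)-\beta_1(x)|\le\sigma_n(x)z_h(\varpi)\text{ for all }x\in[h,1-h]\ \Big|\ Z\Big\}\to1-\varpi .
$$

This band has the same width as that of Yu et al. (2019), with no inflation for spatial dependence. Any estimate of $\sigma_n$ with uniform relative error $o_P(1/\log n)$, conditionally on $Z$, may be substituted.

## 4. Sharpness of the Smoothness Condition

**Theorem 3.** *Let $\{F_u\}$ be a regular one-parameter natural exponential family with mean $m(u)$, and suppose that $m''(u_0)\ne0$ for some $u_0$. Let the constants defining $\mathcal P$ admit the trend $\alpha_0\equiv u_0$ and responses $Y\mid\mathbf W,Z\sim F_{\eta(\mathbf W)}$. If $n^{2\nu}=O(nh)$, then for each $x_0\in(0,1)$ there is $c>0$ such that*

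$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P}\ \Pr\big\{|\check\beta-\hat\beta_1^o(x_0)|>c(nh)^{-1/2}\big\}\ge\frac13,
$$

*where the infimum is over all statistics based on $\{(\mathbf W_i,Y_i)\}_{i=1}^n$.*

Take $h\asymp n^{-b}$, a trend of smoothness above $1-b$, and such an exponential family. Theorems 1 and 3 show that oracle equivalence, uniformly over the fields in (2) and the designs in (A2), is possible if and only if $\nu>(1-b)/2$. Theorem 3 applies to the log link, so the condition on $\sigma_Z^2$ in Theorem 2 cannot be dropped.

## 5. Concluding Remarks

Oracle inference in a GGAM does not require a differentiable spatial effect when its rough part is a Gaussian field independent of the design. The covariance of that field need not be estimated.

The results have limitations. The estimator is a theoretical construction: it uses a large, though fixed, number of folds, and its tuning needs lower bounds on $\gamma$ and $\nu$. We have not studied it numerically, and we make no claim about the original estimator of Yu et al. (2019) under (1). We do not claim that $r_n$ is optimal above the threshold. Finally, Theorem 3 uses nonstationary fields, so it does not settle the case of stationary fields with a logit or probit link and $\nu\le2/5$.

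## Appendix A: Regularity Assumptions

Fix $L\ge2$, $\nu\in(0,1)$, $b\in[1/5,2/5]$, $\upsilon\ge0$ and $\gamma\in(1-b,2)$.

**(A1)** For each $k$, $\mathrm E\beta_k(X_k)=0$, and $|\beta_k|$, $|\beta_k'|$ and the Lipschitz constant of $\beta_k'$ are at most $L$. On each triangle of $\triangle_0$, the Hölder norm of order $\gamma$ of $\alpha_0$ is at most $L$.

**(A2)** $\mathbf W$ has a density $f$ with $1/L\le f\le L$ on $[0,1]^p\times\Omega$.

**(A3)** The functions $m$ and $\rho_1$ are infinitely differentiable on $\mathbb R$, with $m'>0$ and $\rho_1>0$. Also $\partial_u\psi(u,y)<0$ for all $u$ and all $y$ in the range of $Y$ or of $m$.

**(A4)** The sampling scheme of Section 2.1 holds, and $\mathrm E(|Y|^q\mid\mathbf W,Z)\le\mathcal L\{\eta(\mathbf W)\}$ for a fixed locally bounded function $\mathcal L$ and some $q>\max\{4,1+1/(1-b')\}$.

**(A5)** $Z$ is a centered Gaussian field with continuous paths that satisfies (2).

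**(A6)** $K$ is a symmetric density, Lipschitz on $\mathbb R$ and supported on $[-1,1]$, and $h\asymp n^{-b}(\log n)^{-\upsilon}$.

Assumptions (A3) and (A6) are more restrictive than their counterparts in Yu et al. (2019). Assumption (A3) holds for Gaussian, logistic, probit, Poisson and negative binomial regression with known dispersion. In these models the moment bound in (A4) holds for every $q$. Assumption (A2) requires no smoothness of $f$, and lets the covariates depend on location.

## Appendix B: Proofs

### B.1. Conventions

Let $\nu_0=\gamma/2$ for Theorem 1 and $\nu_0=\nu/2$ for Theorem 2, so that $\nu_0<\nu$. By (2), $\operatorname{var}Z(\mathbf s)\lesssim1$ and $\mathrm E\{Z(\mathbf s)-Z(\mathbf s')\}^2\lesssim|\mathbf s-\mathbf s'|^{2\nu}$. By Kolmogorov's criterion, the Hölder norms of order $\nu_0$ of $Z$ on the triangles of $\triangle_0$ are tight, uniformly over $\mathcal P$. Fix $M$ and work on the event that these norms are at most $M$.

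We also work on the event $\max_i|Y_i|\le t_n=n^{1/q}\log n$. Given the bound on $Z$, its probability tends to one uniformly, and almost surely it holds for all large $n$. In second-stage sums we may therefore truncate $Y_i$ at $t_n$. This changes conditional means by $O(n^{-1/2})$.

A bound $\lesssim$ holds *with high probability* (whp) if, for each $C_0$, it holds on these events with a suitable constant, except with probability $O(n^{-C_0})$. Constants may depend on $M$ but are uniform over $\mathcal P$. Such bounds survive polynomially many unions. A whp bound for every $M$ gives both conclusions of Theorems 1 and 2, by tightness and the Borel–Cantelli lemma.

Write $P$ for expectation over one observation given $Z$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to Lebesgue measure. Put

$$
e_n=\{\log n/(nh)\}^{1/2},\qquad \kappa=n^{-c_0\nu_0/2}.
$$

Each of $e_n$, $r_n$, $\delta^{\nu_0}$ and $(N\log n/n)^{1/2}$ is $O(\kappa)$, and $\kappa^R\le n^{-1/2}$. Since $(t_n\log n)^2\lesssim nh$, Bernstein's inequality gives, for the empirical measure $Q$ of either half and any fixed $F$ with $|F|\le1+|Y|$,

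$$
|(Q-P)\{K_h(X_1-x)F(\mathbf W,Y)\}|\lesssim e_n\quad\text{whp}. \tag{B.1}
$$

On the events considered, all functions of $(x,\mathbf a)$ below have Lipschitz constants polynomial in $n$. Pointwise whp bounds therefore extend, through a grid, to $x\in[0,1]$ and $|\mathbf a|\le L+2$.

For a linear functional $\Lambda$ on $\mathbb V$, define

$$
\|\Lambda\|_2=\sup_{v\in\mathbb V}\frac{|\Lambda v|}{\|v\|_2},\qquad 
\|\Lambda\|_*=\max_{0\le k\le p}\ \sup_{v\in\mathbb V_k}\frac{|\Lambda v|}{\|v\|_1}.
$$

The components of $v$ are orthogonal, so $\|\Lambda\|_2\lesssim\|\Lambda\|_*$. For $v\in\mathbb V_k$ and a cell $A$ of the $k$th partition, $\|v\|_A=\sup_A|v|$ satisfies $|A|\,\|v\|_A^2\asymp\int_Av^2$. Hence $\|v\|_\infty\lesssim N^{1/2}\|v\|_2$ on $\mathbb V$.

Finally, telescoping the products in (5) gives, for bounded arguments,

$$
\mathcal T(F;u_0,\dots,u_R)-F(u)=\sum_{j=1}^RC_j\,(u_j-u)+O(|u-u_0|^{R+1}), \tag{B.2}
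$$

where

$$
C_j=\sum_{r=j}^R\frac{F^{(r)}(u_0)}{r!}(u-u_0)^{r-j}\prod_{l=1}^{j-1}(u_l-u_0).
$$

The coefficient $C_j$ does not involve $u_j,\dots,u_R$. If all $|u_j-u|\lesssim\kappa$, then $C_1=F'(u_0)+O(\kappa)$ and $C_j=O(\kappa)$ for $j\ge2$.

### B.2. Properties of the Spline Space

**Lemma B.1.** *Partition the design space into $N'\le n$ cells. Let $u_i\in[0,t]$ be a fixed function of observation $i$, with $P(u1_A)\le\mu/N'$ for each cell $A$. If $n\mu\ge t\log n$, then whp*

$$
\sum_{i\ne j\text{ in the same cell}}u_iu_j\lesssim(n\mu)^2/N'+(t\log n)^2 .
$$

*Proof.* For adapted $\xi_j\in[0,t']$, the inequality $e^y\le1+2y$ on $[0,1]$ shows that $\exp[\sum_j\{\xi_j-2\mathrm E(\xi_j\mid\text{past})\}/t']$ has mean at most one. Thus, whp,

$$
\sum_j\xi_j\lesssim\sum_j\mathrm E(\xi_j\mid\text{past})+t'\log n. \tag{B.3}
$$

It follows that $\sum_iu_i\lesssim n\mu$ and that each cell total is at most $t_1=C(n\mu/N'+t\log n)$. Now let $\xi_j$ be $u_j$ times the smaller of $t_1$ and the sum of the earlier $u_i$ in its cell. Then $\xi_j\le tt_1$ and $\mathrm E(\xi_j\mid\text{past})\le(\mu/N')\sum_{i<j}u_i$. A second use of (B.3) gives the result. ∎

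**Lemma B.2.** *Let $\omega(\mathbf w)$ be a fixed weight bounded away from zero and infinity, and let $Q$ be $P$ or the empirical measure of a fold. Define $\mathcal G\Lambda\in\mathbb V$ by $Q\{\omega(\mathcal G\Lambda)v\}=\Lambda v$ for all $v\in\mathbb V$. Then, whp:*

*(a) $|(Q-P)(\omega vv')|\lesssim(N\log n/n)^{1/2}\|v\|_2\|v'\|_2$ for all $v,v'\in\mathbb V$.*

*(b) $\|\mathcal G\Lambda\|_2\lesssim\|\Lambda\|_2$ and $\|\mathcal G\Lambda\|_\infty\lesssim\|\Lambda\|_*$ for all $\Lambda$.*

*(c) Suppose that $\bar\eta\in\mathbb V$ is bounded and that $\Lambda_0v=P[\{m(\eta)-m(\bar\eta)\}v]$ has $\|\Lambda_0\|_*=o(1)$. Then there is $\eta^\dagger\in\mathbb V$ with $\|\eta^\dagger-\bar\eta\|_\infty\lesssim\|\Lambda_0\|_*$ and*

$$
P[\{m(\eta)-m(\eta^\dagger)\}v]=0\quad\text{for all }v\in\mathbb V. \tag{B.4}
$$

*Part (c) also holds for $\mathbb V^\circ$.*

For a function $F$, we write $\mathcal GF$ for the image of the functional $v\mapsto P(Fv)$.

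*Proof.* In an orthonormal basis of $\mathbb V$, the Gram matrix is an average of independent positive semidefinite matrices of norm $O(N)$, with mean of norm $O(1)$. The matrix Bernstein inequality (Tropp 2012, Theorem 1.4) bounds the probability of a deviation $t\le1$ by $CN\exp(-cnt^2/N)$. This gives (a), and the first bound in (b) follows.

For the second bound, let $\|\Lambda\|_*=1$ and $w=\mathcal G\Lambda$, so that $\|w_k\|_2\lesssim1$ for all $k$. Testing with $v=w_k1_A$ and using (a) gives

$$
|A|\,\|w_k\|_A\lesssim|A|+\sum_{l\ne k}Q(1_A|w_l|). \tag{B.5}
$$

If $Q=P$, each term in the sum is $O(|A|\,\|w_l\|_1)$ by (A2), and we are done. This argument applies equally to $\mathbb V^\circ$.

For a fold, whp $Q(A)\lesssim|A|$ for all cells, and $Q(A\cap B)\lesssim J^{-2}$ for intervals of different covariates. For any two intervals, Lemma B.1 with $u=1_A+1_B$ gives

$$
N\sum_\tau Q(A\cap\tau)Q(B\cap\tau)\lesssim J^{-2}+(N/n)Q(A\cap B),
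$$

where $\tau$ runs over the triangles. Let $k\ge1$. In (B.5), each term with $l\ge1$ is at most $CJ^{-2}\sum_B\|w_l\|_B\lesssim J^{-1}$. For $l=0$, apply (B.5) on each triangle to get

$$
Q(1_A|w_0|)\lesssim\sum_\tau Q(A\cap\tau)\Big\{1+N\sum_{l\ge1}\sum_BQ(B\cap\tau)\|w_l\|_B\Big\}
\lesssim J^{-1}\Big(1+\frac Nn\max_{l\ge1}\|w_l\|_\infty\Big).
$$

Since $N/n\to0$, we obtain $\max_{k\ge1}\|w_k\|_\infty\lesssim1$. Then (B.5) bounds $w_0$.

For (c), take $Q=P$ and $\omega=m'(\bar\eta)$. By (b), the map $w\mapsto\mathcal G\Lambda_0-\mathcal G\{m(\bar\eta+w)-m(\bar\eta)-\omega w\}$ is a contraction of a supremum-norm ball of radius $C\|\Lambda_0\|_*$. Its fixed point is $\eta^\dagger-\bar\eta$. ∎

### B.3. Cancellation of the Spatial Approximation Error

The next lemma is the only place where the upper bounds use more about $Z$ than the regularity of its paths. Write $\beta_+=\sum_{k=1}^p\beta_k$.

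**Lemma B.3.** *Under the conditions of Theorem 1 or 2, there is $\alpha^\flat\in\mathbb V_0$, depending on $Z$ but not on the sample, such that $\|\alpha-\alpha^\flat\|_\infty\lesssim\delta^{\nu_0}$ and the following hold.*

*(a) $|P[\{m(\eta)-m(\beta_++\alpha^\flat)\}v]|\lesssim r_n\|v\|_1$ for all $v\in\mathbb V_0$.*

*(b) Let $F(\mathbf w)$ and $B(\mathbf w)$ be deterministic, with $\sup_{\mathbf s}\int|F|d\mathbf x\lesssim1$ and $B$ bounded on the support of $F$. Then whp*

$$
|P[F\{m(B+\alpha)-m(B+\alpha^\flat)\}]|\lesssim r_n .
$$

*(c) In the setting of Theorem 1, let $F(\mathbf w,t)$ be deterministic and continuously differentiable in $t$, with $\sup_{\mathbf s}\int\sup_{|t|\le C}(|F|+|\partial_tF|)d\mathbf x\lesssim1$ for each $C$. Then whp*

$$
|P[F\{\mathbf W,\alpha(\mathbf S)\}(\alpha-\alpha^\flat)(\mathbf S)]|\lesssim r_n .
$$

*Proof in the setting of Theorem 1.*

*Step 1: reduction.* Let $\bar Z$ be the trianglewise Lebesgue mean of $Z$, and put $\omega(\mathbf s,t)=\int m'(\beta_++\alpha_0+t)f\,d\mathbf x$. Let $\Pi$ be the projection onto $\mathbb V_0$ with weight $\omega\{\mathbf s,\bar Z(\mathbf s)\}$. Choose $\bar\alpha\in\mathbb V_0$ within $O(\delta^\gamma)$ of $\alpha_0$, and set

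$$
\alpha^\flat=\bar\alpha+\Pi Z,\qquad \zeta=Z-\Pi Z .
$$

The projection acts on each triangle separately, reproduces constants and is bounded in supremum norm. Therefore $\|Z-\bar Z\|_\infty+\|\zeta\|_\infty\lesssim\delta^{\gamma/2}\asymp r_n^{1/2}$.

By Taylor's theorem, the expression in (a) equals $\int v\,\omega(\mathbf s,\bar Z)\zeta\,d\mathbf s+O(r_n\|v\|_1)$, and the integral vanishes. Taylor's theorem also reduces (b) to (c).

The expression in (c) equals $\int F_0(\mathbf s,\bar Z)\zeta\,d\mathbf s+O(r_n)$, where $F_0(\mathbf s,t)=\int F(\mathbf w,\alpha_0+t)f\,d\mathbf x$. For each $t$, choose $v_t\in\mathbb V_0$ so that

$$
G(\cdot,t)=F_0(\cdot,t)-\omega(\cdot,t)v_t
$$

is Lebesgue orthogonal to $\mathbb V_0$. On each triangle this is a uniformly well-conditioned $3\times3$ system, so $G$ and $\partial_tG$ are bounded for $|t|\le M+1$. Multiply $G$ by a smooth cutoff in $t$ that equals one on $[-M,M]$. Then $G$ is deterministic, and $G(\cdot,t)$ and $\partial_tG(\cdot,t)$ are uniformly bounded and orthogonal to $\mathbb V_0$ for all $t$. The orthogonality properties of $\zeta$ and $G$ give

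$$
\int F_0(\mathbf s,\bar Z)\zeta\,d\mathbf s=\int G\{\mathbf s,\bar Z(\mathbf s)\}Z(\mathbf s)\,d\mathbf s. \tag{B.6}
$$

We bound the right side under the unrestricted Gaussian law of $Z$.

*Step 2: two covariance bounds.* Let $g\in L_2(\Omega)$ be deterministic and orthogonal to $\mathbb V_0$. Piecewise affine approximation gives $|\int g\phi|\lesssim\delta^2\|g\|_2\|\phi\|_{H^2(\mathbb R^2)}$, that is, $\|g\|_{H^{-2}}\lesssim\delta^2\|g\|_2$. By (2) and Hölder's inequality in the frequency domain,

$$
\operatorname{var}\Big(\int gZ\Big)\lesssim\|g\|_{H^{-1-\nu}}^2\lesssim\delta^{2+2\nu}\|g\|_2^2. \tag{B.7}
$$

Next let $\bar Z_j$ be the trianglewise mean on the $j$th refinement of $\triangle_0$, which has mesh $\delta_j\asymp2^{-j}$, and put $\bar Z_{-1}=0$. On each of its $O(\delta_j^{-2})$ triangles $A$, the difference $\bar Z_j-\bar Z_{j-1}$ is a single variable with standard deviation $O(\delta_j^\nu)$. If $|g|\lesssim1$, then (B.7) bounds the standard deviation of $\int_AgZ$ by $C\delta^{1+\nu}\delta_j$. Summing over triangles and levels, and using $\nu<1$,

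$$
\Big|\int g(\mathbf s)\operatorname{cov}\{\bar Z(\mathbf s),Z(\mathbf s)\}\,d\mathbf s\Big|\lesssim\delta^{1+\nu}\sum_{\delta_j\ge\delta}\delta_j^{\nu-1}\lesssim\delta^{2\nu}. \tag{B.8}
$$

*Step 3: integration by parts.* Represent $Z(\mathbf s)$ and $\bar Z(\mathbf s)$ by vectors $k_{\mathbf s}$ and $\bar k_{\mathbf s}$ in the Hilbert space $\mathcal H$ of an isonormal process. Let $\mathrm D$ be the Malliavin derivative and $\operatorname{div}$ its adjoint. We use the identity $\operatorname{div}(\Phi k_{\mathbf s})=\Phi Z(\mathbf s)-\langle\mathrm D\Phi,k_{\mathbf s}\rangle$ and Meyer's inequality

$$
\mathrm E|\operatorname{div}u|^\iota\le C_\iota\big(\mathrm E\|u\|_{\mathcal H}^\iota+\mathrm E\|\mathrm Du\|_{\mathcal H\otimes\mathcal H}^\iota\big),\qquad\iota>1
$$

(Nualart 2006, Section 1.3 and Proposition 1.5.4). With $u=\int G(\mathbf s,\bar Z)k_{\mathbf s}d\mathbf s$, the right side of (B.6) equals

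$$
\operatorname{div}u+\int\partial_tG(\mathbf s,\bar Z)\langle\bar k_{\mathbf s},k_{\mathbf s}\rangle\,d\mathbf s .
$$

Bounds (B.7) and (B.8) concern only the covariance kernel, so they apply with any realization of $\bar Z$ held fixed. Thus the last integral is $O(\delta^{2\nu})$, and $\|u\|_{\mathcal H}\lesssim\delta^{1+\nu}$.

For an orthonormal basis $(\phi_j)$ of $\mathcal H$, each function $\langle\bar k_{\mathbf s},\phi_j\rangle$ is constant on triangles. Multiplying by it preserves orthogonality to $\mathbb V_0$, so (B.7) also gives

$$
\|\mathrm Du\|^2=\sum_j\Big\|\int\partial_tG(\mathbf s,\bar Z)\langle\bar k_{\mathbf s},\phi_j\rangle k_{\mathbf s}\,d\mathbf s\Big\|^2\lesssim\delta^{2+2\nu}\int\|\bar k_{\mathbf s}\|^2d\mathbf s\lesssim\delta^{2+2\nu}.
$$

Hence $\Pr(|\operatorname{div}u|>\delta^\gamma)\le C_\iota'\delta^{\iota(1+\nu-\gamma)}$ for every $\iota>1$. Since $\gamma<2\nu<1+\nu$, part (c) follows.

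*Proof in the setting of Theorem 2.* For the identity link, put $\Xi=Z$ and choose $\bar\alpha\in\mathbb V_0$ within $O(\delta^\gamma)$ of $\alpha_0$. For the log link, put $\Xi=\exp(Z-\sigma_Z^2/2)$ and choose $\bar\alpha$ within $O(\delta^\gamma)$ of $\alpha_0+\sigma_Z^2/2$.

Let $\bar\Xi$ be the trianglewise mean of $\Xi$ with the deterministic weight $\omega(\mathbf s)=\int m'(\beta_++\bar\alpha)f\,d\mathbf x$. Set $\alpha^\flat=\bar\alpha+\bar\Xi$ or $\alpha^\flat=\bar\alpha+\log\bar\Xi$, respectively. In both cases $\|\alpha-\alpha^\flat\|_\infty\lesssim\delta^{\nu_0}$ and

$$
m(B+\alpha)-m(B+\alpha^\flat)=m'(B+\bar\alpha)(\Xi-\bar\Xi)+O(r_n).
$$

Taking $B=\beta_+$ proves (a).

For (b), let $F_0=\int Fm'(B+\bar\alpha)f\,d\mathbf x$, and on each triangle $\tau$ put $g=F_0-\omega\int_\tau F_0/\int_\tau\omega$. The expression in (b) is $\int g\Xi+O(r_n)$. The function $g$ is deterministic and bounded, with mean zero on every triangle. Poincaré's inequality gives $|\int g\phi|\lesssim\delta\|\nabla\phi\|_2$, so its Fourier transform satisfies $\int|\hat g|^2|\lambda|^{-2}d\lambda\lesssim\delta^2$.

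Let $\Gamma$ be the covariance of $Z$, and $\Gamma_\nu$ the stationary covariance defined by the right side of (2). By the Schur product theorem, the pointwise powers satisfy $\Gamma^j\preceq\Gamma_\nu^j$ as kernels.

Since $(1+|\lambda|^2)^{-1-\nu}$ is proportional to $\int_0^\infty t^\nu e^{-t(1+|\lambda|^2)}dt$, the kernel $\Gamma_\nu$ is a positive mixture of the kernels $e^{-t|\mathbf s-\mathbf s'|^2}$, $t>0$. So is $\Gamma_\nu^j$, with total mass $\Gamma_\nu(0)^j$. Each of these kernels has spectral density $(4\pi t)^{-1}e^{-|\lambda|^2/(4t)}\le|\lambda|^{-2}$. Therefore

$$
\iint g(\mathbf s)g(\mathbf s')\Gamma(\mathbf s,\mathbf s')^j\,d\mathbf s\,d\mathbf s'\lesssim\Gamma_\nu(0)^j\delta^2,\qquad j\ge1 .
$$

For the log link, $\int g\Xi$ has mean zero, and its $j$th Wiener chaos component has variance equal to the left side divided by $j!$. For the identity link only $j=1$ occurs. On the $j$th chaos, the $L_\iota$ norm is at most $(\iota-1)^{j/2}$ times the $L_2$ norm for $\iota\ge2$ (Nualart 2006, Theorem 1.4.1). Summing over $j$ gives $\mathrm E|\int g\Xi|^\iota\le C_\iota\delta^\iota$. Since $\gamma<1$, Markov's inequality proves (b). ∎

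Now apply part (b) with $B=\beta_+$ and with $F$ running over the $O(J)$ local basis functions of $\mathbb V_1,\dots,\mathbb V_p$, normalized in $L_1$. Each $\beta_k$ is within $O(n^{-1/2})$ of $\mathbb V_k$. Together with part (a) and Lemma B.2(c), this yields whp a solution $\eta^\dagger$ of (B.4) with $\|\eta^\dagger-\beta_+-\alpha^\flat\|_\infty\lesssim r_n$.

The map $\mathcal Nv=v-v_1+Pv_1$ on additive functions is bounded in the $L_2$ and supremum norms. Put $\theta^\dagger=\mathcal N\eta^\dagger$ and $\theta^\flat=\alpha^\flat+\sum_{k\ge2}\beta_k$. Since $P\beta_1=0$,

$$
\|\theta^\dagger-\theta^\flat\|_\infty\lesssim r_n,\qquad\|\eta^\dagger-\eta\|_\infty\lesssim\kappa. \tag{B.9}
$$

In Sections B.4 and B.5 we condition on a realization of $Z$ for which all the polynomially many uses of Lemma B.3 are valid. The observations are then iid, and $\eta^\dagger$ is fixed.

### B.4. The First Stage

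**Lemma B.4.** *Let $\hat\eta$ be a level-$\ell$ estimator, $\ell\le R$. Let $\Lambda$ be a linear functional on $\mathbb V$ that, given the base folds, is independent of the other folds used by $\hat\eta$. Then whp*

$$
\|\hat\eta-\eta^\dagger\|_\infty\lesssim\kappa,\qquad|\Lambda(\hat\eta-\eta^\dagger)|\lesssim\{\kappa^{\ell+1}+(\log n/n)^{1/2}\}\|\Lambda\|_2 .
$$

*Proof.* By (A4), $|\mathrm E(Y^*-Y\mid\mathbf W,Z)|\lesssim n^{-1/2}$ and $n^{1/(q-1)}N\log n\lesssim n$. Thus, for a fixed bounded $F$ and a fixed $v\in\mathbb V$, Bernstein's inequality gives

$$
|(Q-P)\{(Y^*-F)v\}|\lesssim(\log n/n)^{1/2}\|v\|_2\quad\text{whp}. \tag{B.10}
$$

Consider level 0. The function $\eta$ is within $O(\kappa)$ of $\mathbb V^\circ$, so Lemma B.2(c) gives a solution $\eta^\circ\in\mathbb V^\circ$ of the analog of (B.4) within $O(\kappa)$ of $\eta$. By (B.10), the gradient of the pilot criterion at $\eta^\circ$ has norm $O\{(n^{c_0}\log n/n)^{1/2}\}$. By Lemma B.2(a), its Hessian is bounded below on a supremum-norm unit ball around $\eta^\circ$. Convexity gives $\|\tilde\eta-\eta^\circ\|_\infty\lesssim n^{c_0}(\log n/n)^{1/2}\lesssim\kappa$. With (B.9), both claims follow.

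For the induction step, let $\omega=m'(\tilde\eta)$, define $\mathcal G$ using $Q_0$, and put $e^j=\hat\eta^j-\eta^\dagger$. By (6), (B.2) and (B.4),

$$
\hat\eta-\eta^\dagger=\{e^1-\mathcal G(\omega e^1)\}-\sum_{j=1}^R\mathcal G(C_j'e^j)+\mathcal GF+\mathcal G\Lambda_1. \tag{B.11}
$$

Here $\|C_j'\|_\infty\lesssim\kappa$, the function $C_j'$ involves only $\eta^\dagger,\tilde\eta,\hat\eta^1,\dots,\hat\eta^{j-1}$, $\|F\|_\infty\lesssim n^{-1/2}$, and $\Lambda_1v=(Q-P)\{(Y^*-\hat m)v\}$.

By Lemma B.2(a) and (b), the maps $v\mapsto v-\mathcal G(\omega v)$ and $v\mapsto\mathcal G(C_j'v)$ have $L_2$ operator norm $O(\kappa)$ on $\mathbb V$. Composing them with $\Lambda$ gives functionals of norm $O(\kappa\|\Lambda\|_2)$ that are conditionally independent of the folds of $\hat\eta^1$ and $\hat\eta^j$, respectively. The induction hypothesis applies to them.

The term $\Lambda\mathcal GF$ is $O(n^{-1/2}\|\Lambda\|_2)$. By symmetry, $\Lambda\mathcal G\Lambda_1=\Lambda_1\mathcal G\Lambda$, which is $O\{(\log n/n)^{1/2}\|\Lambda\|_2\}$ by (B.10). This proves the second claim.

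The first three terms of (B.11) are $O(\kappa)$ in supremum norm by Lemma B.2(b). The supremum norm on $\mathbb V$ is controlled by the $O(N)$ local polynomial coefficients, each a functional of norm $O(N^{1/2})$. The preceding bound therefore gives $\|\mathcal G\Lambda_1\|_\infty\lesssim(N\log n/n)^{1/2}\lesssim\kappa$. ∎

### B.5. Proofs of Theorems 1 and 2

For an offset $\vartheta$, write

$$
U(\vartheta)=U(x,\mathbf a;\vartheta)=\frac1n\sum_iK_h(X_{i1}-x)\,\mathbf d_i\,\psi_i\{\mathbf a^\top\mathbf d_i+\vartheta(\mathbf W_i)\}.
$$

In the general version, $U(\theta)=U^o$. All bounds below hold whp, uniformly over $x\in[0,1]$ and $|\mathbf a|\le L+2$.

*Step 1: the oracle.* By (B.1), (A2) and (A3), the Jacobians in $\mathbf a$ of $U^o$ and $U(\theta)$ are negative definite, with eigenvalues bounded away from zero. At $\mathbf a^*=(\beta_1(x),h\beta_1'(x))^\top$, we have $|U^o|\lesssim h^2+e_n\lesssim e_n$. Concavity gives

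$$
|\hat{\mathbf a}^o-\mathbf a^*|\lesssim e_n. \tag{B.12}
$$

Since $\|\tilde\beta_1-\beta_1\|_\infty\lesssim\kappa$, the oracle lies in the ball over which $|\hat U|$ is minimized. With $\Delta=\sup|\hat U-U(\theta)|$, it follows that $|U(x,\hat{\mathbf a};\theta)|\le2\Delta+|U(x,\hat{\mathbf a}^o;\theta)|$. The bound on the Jacobian then gives

$$
|\hat{\mathbf a}-\hat{\mathbf a}^o|\lesssim\Delta+|U(x,\hat{\mathbf a}^o;\theta)|. \tag{B.13}
$$

*Step 2: estimation error.* Fix one half of the sample and one coordinate of $\hat U$. By (B.2), its contribution to $\hat U-U(\theta^\dagger)$ is $\sum_{j=1}^R\Lambda_j(\hat\theta^j-\theta^\dagger)+O(n^{-1/2})$, where

$$
\Lambda_jv=\frac1{nh}\sum_iC_{ij}v(\mathbf W_i),\qquad|C_{ij}|\lesssim u_i=1(|X_{i1}-x|\le h)(1+|Y_i|).
$$

Given the base folds, $\Lambda_j$ is independent of the remaining folds used by $\hat\theta^j$.

Consider the $k$th partition, $k\ne1$, with $N_k\in\{N,J\}$ cells. By (B.3), $\sum_iu_i^2\lesssim nh$. Lemma B.1 with $\mu=Ch$ then gives

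$$
\sum_A\Big(\sum_{\mathbf W_i\in A}u_i\Big)^2\lesssim(nh)^2/N_k+nh .
$$

Also $\sum_A\|v_k\|_A^2\lesssim N_k\|v_k\|_2^2$. By the Cauchy–Schwarz inequality, for every $v\in\mathbb V$ with $v_1=0$,

$$
|\Lambda_jv|\lesssim\{1+N/(nh)\}^{1/2}\|v\|_2 .
$$

Now $\hat\theta^j-\theta^\dagger$ equals $\mathcal N(\hat\eta^j-\eta^\dagger)$, with $\hat\eta^j$ of level $R$, plus a centering constant. That constant is $O\{(\log n/n)^{1/2}\}$ by Hoeffding's inequality. Lemma B.4 for the functional $\Lambda_j\mathcal N$, together with (4), yields $|\hat U-U(\theta^\dagger)|\lesssim r_n$. By (B.9), also $|U(\theta^\dagger)-U(\theta^\flat)|\lesssim r_n$.

*Step 3: completion for Theorem 1.* By (B.1), $U(\theta)-U(\theta^\flat)$ is within $O(\delta^{\nu_0}e_n)$ of its mean. This is $O(r_n)$, because $\delta^{\nu_0}\asymp r_n^{1/2}$ and $e_n\lesssim n^{-1/4}$.

By Taylor's theorem, the mean is $P\{F(\mathbf W,\alpha)(\alpha-\alpha^\flat)\}+O(r_n)$, where $\mathbf d=(1,(x_1-x)/h)^\top$ and

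$$
F(\mathbf w,t)=K_h(x_1-x)\,\mathbf d\ \partial_u\psi\Big\{\mathbf a^\top\mathbf d+\sum_{k\ge2}\beta_k(x_k)+t,\ m(\beta_++t)\Big\}.
$$

Lemma B.3(c) bounds it by $Cr_n$. Thus $\Delta\lesssim r_n$. The last term of (B.13) is zero, and Theorem 1 follows.

*Step 4: completion for Theorem 2.* Treat each half conditionally on the other. The fluctuation of $U(\theta)-U(\theta^\flat)$ is again $O(\delta^{\nu_0}e_n)$.

The weight $\rho_1(\tilde\eta)$ is bounded, and is constant on each of the $O(n^{(p+1)c_0})$ deterministic product cells $A$ of the pilot partitions. Apply Lemma B.3(b) with $F=K_h(x_1-x)\mathbf d1_A$ and $B=\mathbf a^\top\mathbf d+\sum_{k\ge2}\beta_k$, and sum over $A$. This bounds the mean, and we get

$$
\Delta\lesssim n^{(p+1)c_0}r_n+\kappa e_n .
$$

Finally, $U(\theta)-U^o$ is a kernel average of

$$
\mathbf d\,\{\rho_1(\tilde\eta)-\rho_1(\mathbf a^\top\mathbf d+\theta)\}\{Y-m(\mathbf a^\top\mathbf d+\theta)\}.
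$$

For $|\mathbf a-\mathbf a^*|\lesssim e_n$, the first factor in braces is $O(\kappa)$ and the second has conditional mean $O(e_n)$. By (B.1) and (B.12), $|U(x,\hat{\mathbf a}^o;\theta)|\lesssim\kappa e_n$. Theorem 2 follows from (B.13), (4) and the choice of $c_0$. ∎

### B.6. Proof of Corollary 1

Condition on $Z$. By either theorem, $\sup|\hat\beta_1-\hat\beta_1^o|=o_P\{(nh\log n)^{-1/2}\}$, so it suffices to treat the oracle.

The function $I$ is Lipschitz and bounded away from zero. For $x\in[h,1-h]$ and $|\mathbf a-\mathbf a^*|\lesssim e_n$, the Jacobian of $U^o$ is $-I(x)\operatorname{diag}(1,\int t^2K)+O_P(h+e_n)$. Since $nh^5\log n\to0$, uniformly in $x$,

$$
\hat\beta_1^o(x)-\beta_1(x)=\frac1{nI(x)}\sum_iK_h(X_{i1}-x)\xi_i+o_P\{(nh\log n)^{-1/2}\},
$$

where $\xi_i=\psi\{\eta(\mathbf W_i),Y_i\}$. Given the design, the $\xi_i$ are independent and centered, with variances $\rho_2\{\eta(\mathbf W_i)\}$ and bounded fourth moments.

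Partial sums of independent centered variables can be coupled with a Brownian motion $\mathbb B$, evaluated at their variances, so that the maximal error has fourth moment at most $C\sum_i\mathrm E\xi_i^4$ (Sakhanenko 1985). Apply this after ordering by $X_{i1}$. The cumulative variance up to $x$ is $n\int_0^xI+O_P(n^{1/2})$, uniformly in $x$. The modulus of continuity of $\mathbb B$ then gives

$$
\sup_x\Big|\sum_{X_{i1}\le x}\xi_i-\mathbb B\Big(n\int_0^xI\Big)\Big|=O_P\{n^{1/4}(\log n)^{1/2}\}=o_P\{(nh/\log n)^{1/2}\}.
$$

Since $K$ has bounded variation, integration by parts shows that $(\hat\beta_1^o-\beta_1)/\sigma_n$ is uniformly within $o_P(1/a_h)$ of

$$
\Big(h\int K^2\Big)^{-1/2}\int K\Big(\frac{t-x}h\Big)\Big\{\frac{I(t)}{I(x)}\Big\}^{1/2}d\tilde{\mathbb B}(t),
$$

for another Brownian motion $\tilde{\mathbb B}$. Replacing the ratio by one changes the integrand by a function of total variation $O(h)$, supported on $[x-h,x+h]$. This changes the process by $O_P\{h(\log n)^{1/2}\}$.

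What remains is a stationary Gaussian process in $x/h$, on an interval of length $1/h-2$. Its correlation function has compact support and equals $1-C(K)t^2/2+o(t^2)$ near zero. For such a process, the probability that its maximum absolute value is at most $a_h+a_h^{-1}[\log\{C(K)^{1/2}/(2\pi)\}+z]$ tends to $\exp(-2e^{-z})$ (Bickel and Rosenblatt 1973, Theorem A1 and its corollary). Setting this limit equal to $1-\varpi$ completes the proof. ∎

### B.7. Proof of Theorem 3

*Step 1: two priors.* Take $\beta_k\equiv0$ and $\alpha_0\equiv u_0$. Divide a fixed square inside $\Omega$ into $\asymp n$ congruent squares, indexed by $j$. Let $\chi_j$ equal $1$ on the left half of square $j$, $-1$ on its right half, and zero elsewhere. Let $\phi_j$ be the rescaled copy of one smooth bump of height one, supported inside the left half. For independent uniform signs $\varsigma_j$, set

$$
f(\mathbf x,\mathbf s)=1+\tfrac12\,1(|x_1-x_0|\le h)\sum_j\varsigma_j\chi_j(\mathbf s).
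$$

This density satisfies (A2), and both $\mathbf X$ and $\mathbf S$ are marginally uniform. Under the two hypotheses $H_\pm$, put

$$
Z=\varrho\sum_j1(\varsigma_j=\pm1)\,\xi_j\phi_j,\qquad\varrho^2=\epsilon(nh)^{-1/2},
$$

where the $\xi_j$ are independent standard normal variables and $\epsilon>0$ is small.

For fixed signs, $Z$ is Gaussian and independent of the design. Interpolation between $L_2$ and $H^2$ gives $\|\sum_jc_j\phi_j\|_{H^{1+\nu}}^2\lesssim n^\nu\sum_jc_j^2$. By duality, $\operatorname{var}(\int Z\,d\mu)\lesssim\varrho^2n^\nu\|\mu\|_{H^{-1-\nu}}^2$ for every finitely supported signed measure $\mu$. Since $\varrho^2n^\nu\lesssim\epsilon$, (2) holds for small $\epsilon$. Thus $H_+$ and $H_-$ are mixtures of members of $\mathcal P$.

Conditioning on $\max_j|\xi_j|\le\log n$ changes both laws by $o(1)$ in total variation, and we do so from now on. The $\xi_j$ remain independent and symmetric.

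*Step 2: the hypotheses are close.* The design has the same law under $H_\pm$. Let $n_j$ be the number of observations in square $j$. Then $\mathrm En_j^3\lesssim1$, and $\max_jn_j\le\log n$ with probability tending to one.

Given the design, the responses in different squares are independent, and those outside the squares have the same law under both hypotheses. Let $Q_{j1}$ and $Q_{j0}$ be the laws of the responses in square $j$ with and without its Gaussian bump. Let $w_j=\Pr(\varsigma_j=1\mid\text{design})$. The conditional laws under $H_+$ and $H_-$ are

$$
w_jQ_{j1}+(1-w_j)Q_{j0}\qquad\text{and}\qquad w_jQ_{j0}+(1-w_j)Q_{j1}.
$$

If no observation in the square has $|X_{i1}-x_0|\le h$, then $w_j=1/2$ and the laws coincide. Otherwise, by convexity, their squared Hellinger distance is at most $\chi^2(Q_{j1},Q_{j0})$.

The function $A(t,t')=\int dF_{u_0+t}\,dF_{u_0+t'}/dF_{u_0}$ is smooth near the origin and equals one on both axes. Hence $A=1+tt'A_1(t,t')$, with $A_1$ smooth. For independent copies $\xi,\xi'$ of $\xi_j$, and $n_j\le\log n$,

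$$
\chi^2(Q_{j1},Q_{j0})=\mathrm E\prod_{i\text{ in square }j}A\{\varrho\xi\phi_j(\mathbf S_i),\varrho\xi'\phi_j(\mathbf S_i)\}-1\lesssim n_j^2\varrho^4 .
$$

Indeed, the product equals $1+\sum_i(A-1)+O(n_j^2\varrho^4\xi^2\xi'^2)$. Each $\mathrm E(A-1)$ is $O(\varrho^4)$, because the constant and linear terms of $A_1$ contribute zero by symmetry.

Given $n_j$, the square contains an observation with $|X_{i1}-x_0|\le h$ with probability at most $2hn_j$. The expected sum of squared Hellinger distances is therefore at most $C\varrho^4h\sum_j\mathrm En_j^3\lesssim\epsilon^2$. For small $\epsilon$ and large $n$, the total variation distance between the two laws of the data is at most $1/4$.

*Step 3: the oracle separates the hypotheses.* Consider the observable statistic

$$
T_n=\frac1{nm'(u_0)}\sum_iK_h(X_{i1}-x_0)\{Y_i-m(u_0)\}.
$$

We have $\|Z\|_\infty\le\varrho\log n\to0$. In shrinking neighborhoods of $\mathbf a=0$, the Jacobian of $U^o$ therefore tends to $-\rho_2(u_0)\operatorname{diag}(1,\int t^2K)$. Also, replacing $\rho_1(\eta)$ by $\rho_1(u_0)$ in $U^o(x_0,0)$ changes it by $o_P\{(nh)^{-1/2}\}$. It follows that

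$$
\hat\beta_1^o(x_0)=\frac1{nm'(u_0)}\sum_iK_h(X_{i1}-x_0)\big[Y_i-m\{u_0+Z(\mathbf S_i)\}\big]+o_P(\varrho^2).
$$

Subtract this from $T_n$. The resulting average has conditional variance $O\{\|Z\|_\infty^2/(nh)\}$ given $Z$ and the signs, so

$$
m'(u_0)\{T_n-\hat\beta_1^o(x_0)\}=\int\{m(u_0+Z)-m(u_0)\}\Big(1+\tfrac12\sum_j\varsigma_j\chi_j\Big)d\mathbf s+o_P(\varrho^2).
$$

Expand $m$ around $u_0$. The linear term is $O_P(\varrho n^{-1/2})$, and the cubic remainder is $O(\varrho^3\log^3n)$. Both are $o_P(\varrho^2)$. With the positive constant $c_\phi=\sum_j\int\phi_j^2$, the law of large numbers for the quadratic term gives

$$
T_n-\hat\beta_1^o(x_0)=\frac{m''(u_0)c_\phi}{4m'(u_0)}\Big(1\pm\frac12\Big)\varrho^2+o_P(\varrho^2)\quad\text{under }H_\pm .
$$

Given any $\check\beta$, choose the hypothesis whose leading term is nearer to $T_n-\check\beta$. For small $c$, this test is correct whenever $|\check\beta-\hat\beta_1^o(x_0)|\le c(nh)^{-1/2}$, outside an event of probability $o(1)$. By Step 2, its two error probabilities sum to at least $3/4$. Under one of the two priors, and hence under some member of $\mathcal P$, the inequality therefore fails with probability at least $3/8-o(1)$. ∎

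## References

Bickel, P. J., and Rosenblatt, M. (1973), "On Some Global Measures of the Deviations of Density Function Estimates," *The Annals of Statistics*, 1, 1071–1095.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018), "Double/Debiased Machine Learning for Treatment and Structural Parameters," *The Econometrics Journal*, 21, C1–C68.

Datta, A., and Stein, M. L. (2025), "Consistent Infill Estimability of the Regression Slope Between Gaussian Random Fields Under Spatial Confounding," preprint.

Diggle, P. J., Tawn, J. A., and Moyeed, R. A. (1998), "Model-Based Geostatistics," *Journal of the Royal Statistical Society*, Series C, 47, 299–350.

Gail, M. H., Wieand, S., and Piantadosi, S. (1984), "Biased Estimates of Treatment Effect in Randomized Experiments With Nonlinear Regressions and Omitted Covariates," *Biometrika*, 71, 431–444.

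Gilbert, B., Ogburn, E. L., and Datta, A. (2025), "Consistency of Common Spatial Estimators Under Spatial Confounding," *Biometrika*, 112.

Gregory, K., Mammen, E., and Wahl, M. (2021), "Statistical Inference in Sparse High-Dimensional Additive Models," *The Annals of Statistics*, 49, 1514–1536.

Horowitz, J. L., and Mammen, E. (2004), "Nonparametric Estimation of an Additive Model With a Link Function," *The Annals of Statistics*, 32, 2412–2443.

Huang, X. (2026), "The Spatial Confounding Endgame: Resolution, Roughness, and the Limits of Effect Estimation," arXiv:2611.38577.

Kammann, E., and Wand, M. P. (2003), "Geoadditive Models," *Journal of the Royal Statistical Society*, Series C, 52, 1–18.

Koltchinskii, V., and Li, M. (2023), "Functional Estimation in High-Dimensional and Infinite-Dimensional Models," arXiv:2310.16129.

Liu, R., Yang, L., and Härdle, W. K. (2013), "Oracally Efficient Two-Step Estimation of Generalized Additive Model," *Journal of the American Statistical Association*, 108, 619–631.

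Nourdin, I., Nualart, D., and Tudor, C. A. (2010), "Central and Non-Central Limit Theorems for Weighted Power Variations of Fractional Brownian Motion," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 46, 1055–1079.

Nualart, D. (2006), *The Malliavin Calculus and Related Topics* (2nd ed.), Berlin: Springer.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Sakhanenko, A. I. (1985), "Estimates in an Invariance Principle," *Trudy Instituta Matematiki* (Novosibirsk), 5, 27–44.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Wahl, M. (2014), "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.

Yu, S., Wang, G., Wang, L., Liu, C., and Yang, L. (2019), "Estimation and Inference for Generalized Geoadditive Models," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2019.1574584.

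Zheng, S., Liu, R., Yang, L., and Härdle, W. K. (2016), "Statistical Inference for Generalized Additive Models: Simultaneous Confidence Corridors and Variable Selection," *Test*, 25, 607–626.
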